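# Set Membership Identification of Switched ARX Systems With Gaussian Excitation From an Almost Minimal Number of Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a switched linear ARX system with $n$ unknown coefficients that undergo a total of $k$ individual changes. The changes have arbitrary sizes, no dwell time is imposed, and the coefficient vector need not be sparse. We assume that the noise-free regressors are Gaussian and persistently exciting, come from a system of bounded gain, and are only slightly perturbed by the noise. The last condition is automatic for FIR systems. For a fixed level of excitation, we show that $(n+k)^{1+o(1)}$ samples suffice. With high probability, a polynomial-time greedy algorithm recovers the coefficients outside a vanishing fraction of the record, with root mean square error proportional to the noise level. The exponent is optimal. For noise-free data in which each switch changes at most $m$ coefficients, a dwell time of $mT^{o(1)}$ gives exact recovery of the whole record of length $T$, provided $T$ exceeds $n$ by a polylogarithmic factor. In contrast, minimizing the sum of the $\ell_p$ norms of the first differences can fail at dwell time $\sqrt n$, and minimizing the number of switches can fail at dwell time $n$, both up to logarithmic factors.**

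***Index Terms*—Change points, greedy algorithms, hybrid systems, set membership identification, sparse signal recovery.**

## I. Introduction and Motivation

A switched system produces one equation per sample, and each switch introduces new unknowns. A basic question in hybrid identification is therefore how fast a system can switch and still be identified at reasonable computational cost.

Ozay, Sznaier, Lagoa and Camps [1] connected this problem to sparse signal recovery by seeking a coefficient trajectory with few nonzero first differences. They solved the resulting problem exactly for $\ell_\infty$ bounded noise and relaxed it to a sum of norms for other noise sets. A related relaxation appears in [2]. Their condition for causal identifiability of a switch [1, Theorem 2] requires the current regressor to lie in the span of those seen since the previous switch. For generic regressors this means a dwell time of at least $n$. Each switch then costs as many samples as a new system, even if it is a fault that alters a single coefficient.

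A trajectory with $k$ coefficient changes has only $n+k$ degrees of freedom, which suggests that far fewer samples should suffice. The existing results that we know of do not reach this count:

- High-dimensional change point methods such as [3], [4] assume that the coefficient vector itself is sparse.
- Gao and Wang [5] allow dense coefficients with sparse changes, and theirs is the closest work. They locate well-separated changes from independent Gaussian regressors.
- Covariance scanning [6] also allows dense coefficients, but the spacing it requires grows with the ratio of the output size to the size of a change.
- Recursive compressed sensing [7] uses many measurements at each instant.

The difficulty is circular. Small changes are masked until the dense vector is known, and that vector may never stay constant long enough to be estimated.

In this paper we show that, under Gaussian excitation (Assumption 1), the count $n+k$ is attainable in polynomial time up to a factor $T^{o(1)}$, where $T$ is the record length. The estimate is accurate to the noise level, in root mean square, outside $kT^{o(1)}$ instants. The number of samples depends on neither the sizes nor the timing of the changes. For example, an FIR system driven by white Gaussian noise can be identified while one coefficient changes every $n^{o(1)}$ samples. We then show that neither the minimum switch criterion of [1] nor its unweighted convex relaxations can do this.

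These results concern growth rates. The factor $T^{o(1)}$ is large, and we make no claim about performance at moderate orders.

## II. Preliminaries

### Notation and Definitions

| Symbol | Meaning |
|---|---|
| $T$, $\lambda$ | record length, a power of two with $T\ge16$, and $\lambda=\ln T$ |
| trajectory | a map $h:\{1,\dots,T\}\to\mathbb R^n$ |
| $\Vert h\Vert_F$ | $(\sum_{t\in F}\Vert h(t)\Vert_2^2)^{1/2}$, also used for scalar sequences |
| $\Vert h\Vert$, $\langle\cdot,\cdot\rangle$ | norm and inner product over the whole record |
| dyadic interval | a set $\{a2^j+1,\dots,(a+1)2^j\}$ contained in the record |
| $1_Iv$ | the trajectory equal to $v$ on $I$ and zero elsewhere |
| $e_i$ | the $i$th coordinate vector |
| $C$ | an absolute constant, which may change between occurrences |

We consider switched ARX models without affine offset,

$$y(t)=\sum_{i=1}^{n_a}a_i(t)y(t-i)+\sum_{i=1}^{n_c}c_i(t)u(t-i)+\eta(t),$$

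and, more generally, models of the form

$$y(t)=r(t)^{\mathsf T}p(t)+\eta(t),\qquad t=1,\dots,T. \tag{1}$$

The regressor $r(t)\in\mathbb R^n$ is observed, and $n\le T$. We write $(Rh)(t)=r(t)^{\mathsf T}h(t)$.

*Assumption 1:* **[Gaussian Excitation]** For a known $\mu\in(0,1]$, we have $r(t)=r^\circ(t)+\tilde r(t)$, where:

1. $r_i^\circ(t)=x_{\kappa_i}(t-\ell_i)$ for distinct pairs $(\kappa_i,\ell_i)$ of a channel and a lag, with $0\le\ell_i\le T$. The samples that occur here form a zero mean Gaussian vector $x$ whose covariance is at most the identity.
2. The matrix $\Gamma(t)=\mathbb E[r^\circ(t)r^\circ(t)^{\mathsf T}]$ has smallest eigenvalue at least $\mu$, for every $t$.
3. $\|\tilde r(t)\|_2\le\gamma:=\sqrt\mu/20$ for every $t$.

Here $r^\circ$ is the noise-free regressor, and $R^\circ$ denotes the corresponding operator. The first condition is a bound on the $\ell_2$ gain, normalized to one by scaling the data. The second is persistence of excitation in expectation. The matrices $\Gamma(t)$ are unknown and may vary with time. Section VI gives classes of systems for which $\mu$ does not depend on $n$.

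## III. Problem Statement

A *coefficient change* of $p$ is a pair $(t,i)$ with $t\ge2$ and $p_i(t)\ne p_i(t-1)$.

*Definition 1:* A trajectory $p$ is *$(k,\epsilon)$-consistent* if there is a set $O$ of instants such that

$$\#\{\text{coefficient changes of }p\}+|O|\le k,\qquad \|y-Rp\|_{O^c}\le\epsilon\sqrt T .$$

The set $O$ holds outliers of arbitrary size. The usual description $|\eta(t)|\le\epsilon$ is covered by taking $O=\emptyset$.

*Problem 1:* **[Few Coefficient Changes]** Given the data and $\epsilon$, find a trajectory that approximates each $(k,\epsilon)$-consistent trajectory with root mean square error $O(\epsilon)$, outside a small set of instants.

Two limitations apply to every method. If $T<n$, any constant vector orthogonal to all the regressors can be added to $p$. Next, suppose that $n\ge2$ and a constant trajectory fits the data. At each of $\lfloor k/4\rfloor$ instants one can add an arbitrarily large vector that is supported on two coordinates and orthogonal to $r(t)$. The result is still $(k,\epsilon)$-consistent. Thus an exceptional set of size proportional to $k$ is unavoidable, and recovery on most of the record requires $T$ to be at least of order $n+k$.

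## IV. Identification From an Almost Minimal Number of Samples

We select candidate changes greedily and discard the samples where the candidates are too concentrated. The allowed concentration decreases with the time scale. This makes the discarded set thin in every interval that remains in use, which is the property needed for stable recovery.

### A. A Greedy Algorithm

Let $c_0$ be a sufficiently small absolute constant, and set

$$\rho=c_0\mu^2/\lambda^7 .$$

Let $P$ be the smallest power of two with $\ln P\ge\sqrt{\lambda\ln(1/\rho)}$, and let $d$ be the smallest integer with $P^d\ge T$. Define

$$\Omega=2P\rho^{-(d+1)}\le4\rho^{-2}\exp\Big(2\sqrt{\lambda\ln(1/\rho)}\Big). \tag{2}$$

Thus $\Omega=T^{o(1)}$ for fixed $\mu$, and also whenever $\mu=T^{-o(1)}$.

For $0\le j\le d$, the *nodes of height $j$* are the dyadic intervals of length $\min(P^j,T)$. They form a tree whose root is the whole record. The parent of a node $I$ is denoted by $I^+$.

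A *mark* is a pair $(t,i)$, interpreted as a candidate change. It *lies in* $I$ if $t\in I$. Given a set $S$ of marks, we define the following objects.

- $V(S)$ is the linear space of trajectories $q$ such that $q_i$ is constant on every node $I$ with $S\cap(I\times\{i\})=\emptyset$.
- A node $I$ of height $j$ is *crowded* if more than $\rho^{j+1}|I|/(2P)$ marks of $S$ lie in it.
- $E(S)$ is the union of the crowded nodes.
- $Z(S)=\min_{q\in V(S)}\|y-Rq\|_{E(S)^c}$.

These objects have three elementary properties.

**(P1)** Every marked instant belongs to $E(S)$. Enlarging $S$ enlarges $V(S)$ and $E(S)$, so it cannot increase $Z(S)$.

**(P2)** $|E(S)|\le\Omega|S|$, and the root is not crowded if $\Omega|S|\le T$. Indeed, a crowded node $I$ contains more than $|I|/\Omega$ marks, and the maximal crowded nodes are disjoint.

**(P3)** If $I$ is not crowded, the crowded nodes inside it cover at most $\rho|I|$ instants. Indeed, each has a density of marks at least $1/\rho$ times the threshold for $I$.

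**TABLE I. Greedy Algorithm for Problem 1**

> Set $S=\emptyset$ and $b(t)=0$ for all $t$. Repeat:
>
> 1. Compute a minimizer $q$ for $Z=Z(S)$. Set $z=y-Rq$ outside $E(S)$ and $z=0$ on $E(S)$.
> 2. If $Z\le4\epsilon\sqrt T$, return $q$.
> 3. Add to $S$ a mark $(t,i)$ that minimizes $Z(S\cup\{(t,i)\})$.
> 4. Increase each $b(t)$ by $z(t)^2/Z^2$. For each $t$ whose counter has just reached or passed $1$, add the mark $(t,1)$ to $S$.

We call one execution of Steps 3 and 4 an *iteration*. It requires at most $nT+1$ least squares problems of size polynomial in $T$. Step 3 is forward selection, as in [8]. Step 4 is a deterministic form of the filtering idea used in robust statistics [9].

### B. Identifiability Outside the Crowded Intervals

A *layer* is a trajectory $\sum_I1_Iv_I$, where $I$ runs over the dyadic intervals of one fixed length and each $v_I$ has at most $\rho|I|$ nonzero entries. Sparsity that depends on the scale is a familiar idea in compressed sensing [10]. The next lemma, proved in the Appendix, contains all the probability needed for the main result.

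*Lemma 1:* Under Assumption 1, the following statements hold with probability at least $1-T^{-2}$.

(a) For all layers $g,g'$,

$$\Big|\langle R^\circ g,R^\circ g'\rangle-\sum_tg(t)^{\mathsf T}\Gamma(t)g'(t)\Big|\le\frac{\gamma^2}{6\lambda}\|g\|\,\|g'\| .$$

(b) For every dyadic $I$, every $v$ with at most $\rho|I|$ nonzero entries, and every $F\subset I$ with $|F|\le2\rho|I|$,

$$\|R^\circ(1_Iv)\|_F\le\frac{\gamma}{\sqrt{6\lambda}}\|1_Iv\| .$$

For the rest of this section we work on this event and assume $T\ge n/\rho$.

Let $S$ and $S^*$ be two sets of marks, for neither of which the root is crowded. Put

$$G=\big(E(S)\cup E(S^*)\big)^c .$$

A node is *live* if it is contained in no node that is crowded for $S$ or for $S^*$. The live nodes of height zero are the points of $G$. By (P3), every live node satisfies

$$|I\setminus G|\le2\rho|I| . \tag{3}$$

For $h\in V(S\cup S^*)$ and a live node $I$, let $\bar h_I$ be the average of $h$ over $I\cap G$. Put $v_I=\bar h_I-\bar h_{I^+}$, with $v_I=\bar h_I$ at the root. Define

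$$\tilde h=\sum_{I\text{ live}}1_Iv_I . \tag{4}$$

The sum telescopes, so $\tilde h=h$ on $G$. The values of $h$ outside $G$, which may be arbitrarily large, play no role in $\tilde h$.

*Lemma 2:* Each $v_I$ has at most $\rho|I|$ nonzero entries, and

$$\sum_{I\text{ live}}|I|\,\|v_I\|_2^2\le2\|h\|_G^2, \tag{5}$$

$$\|R\tilde h\|_{G^c}\le\frac{\sqrt\mu}{10}\|h\|_G, \tag{6}$$

$$\|Rh\|_G\ge\frac{\sqrt\mu}{2}\|h\|_G . \tag{7}$$

*Proof:* At the root, the sparsity claim follows from $n\le\rho T$. At any other live node, the $i$th entry of $v_I$ vanishes unless $S\cup S^*$ meets $I^+\times\{i\}$. Since $I^+$ is live, it contains at most $\rho|I^+|/P\le\rho|I|$ marks of $S\cup S^*$.

Hence the part $g_j$ of (4) formed by the nodes of height $j$ is a layer. The restrictions of the $g_j$ to $G$ are differences of conditional averages over nested partitions. They are therefore orthogonal, and $\sum_j\|g_j\|_G^2=\|h\|_G^2$. By (3), $\|g_j\|^2\le2\|g_j\|_G^2$, which proves (5). Since $d+1\le3\lambda$,

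$$\sum_j\|g_j\|\le\sqrt{6\lambda}\,\|h\|_G . \tag{8}$$

Apply Lemma 1(b) to each live $I$ with $F=I\setminus G$. Summing squares within each layer and then using (8) gives

$$\|R^\circ\tilde h\|_{G^c}\le\gamma\|h\|_G . \tag{9}$$

Also, (3) and (8) give $\|\tilde h\|_{G^c}\le\sqrt{12\rho\lambda}\,\|h\|_G\le\|h\|_G$. The perturbation $\tilde r$ thus adds at most $\gamma\|h\|_G$ to (9), which proves (6).

Finally, Lemma 1(a) and (8) give

$$\|R^\circ\tilde h\|^2\ge\mu\|\tilde h\|^2-\gamma^2\|h\|_G^2\ge(\sqrt\mu-\gamma)^2\|h\|_G^2 .$$

Subtracting (9) and the effect of $\tilde r$ on $G$, we obtain $\|Rh\|_G\ge(\sqrt\mu-3\gamma)\|h\|_G$. This implies (7). ■

### C. Convergence of the Greedy Algorithm

*Theorem 1:* Suppose that Assumption 1 holds and $T\ge n/\rho$. With probability at least $1-T^{-2}$, the following is true simultaneously for all $\epsilon\ge0$, all $k\le T/(20\Omega^2)$, and all $(k,\epsilon)$-consistent trajectories $p$.

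The algorithm in Table I stops after at most $9k\Omega$ iterations. Its output satisfies

$$\frac1T\sum_{t\in G}\|q(t)-p(t)\|_2^2\le\frac{100\,\epsilon^2}{\mu} \tag{10}$$

for a set $G$, depending on $p$, that omits at most $19k\Omega^2$ instants.

*Proof:* Let $S^*$ consist of the coefficient changes of $p$ and one mark at each outlier. Then $|S^*|\le k$ and $p\in V(S^*)$. With $\eta=y-Rp$, (P1) gives $\|\eta\|_{E(S^*)^c}\le\epsilon\sqrt T$.

After $N$ iterations the counters sum to $N$, so $|S|\le2N$. We examine the first $\lfloor9k\Omega\rfloor+1$ iterations, or all of them if there are fewer. At the start of each, $|S|\le18k\Omega$. By (P2), the root is crowded for neither $S$ nor $S^*$, so Lemma 2 applies to $h=p-q$. Since $z=Rh+\eta$ on $G$,

$$\|h\|_G\le\frac2{\sqrt\mu}\big(Z+\epsilon\sqrt T\big). \tag{11}$$

If the algorithm does not stop, then $Z>4\epsilon\sqrt T$, and hence $\|h\|_G\le2.5Z/\sqrt\mu$.

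We say that an iteration is of the *first kind* if $\|z\|_{E(S^*)}^2\ge Z^2/4$, and of the *second kind* otherwise.

*Iterations of the first kind:* Each adds at least $1/4$ to the sum of the counters on $E(S^*)$. A counter never exceeds $2$, because its instant is discarded as soon as the counter reaches $1$. There are thus at most $8|E(S^*)|\le8k\Omega$ such iterations.

*Progress in an iteration of the second kind:* In this case $\|z\|_G^2\ge3Z^2/4$. By (6),

$$\langle z,R\tilde h\rangle\ge\|z\|_G^2-Z\|\eta\|_G-Z\|R\tilde h\|_{G^c}\ge Z^2/4. \tag{12}$$

Expand (4) into the terms $v_{I,i}1_Ie_i$ with $v_{I,i}\ne0$. For each such term $\rho|I|\ge1$, so $1_Ie_i$ is a layer. Lemma 1(a) and Assumption 1 then give

$$\|R(1_Ie_i)\|\le2\sqrt{|I|}. \tag{13}$$

The least squares residual $z$ is orthogonal to $RV(S)$. The space $V(S)$ contains the constants. It also contains $1_Ie_i$ whenever $S$ meets $I^+\times\{i\}$, because every node on which $1_I$ is not constant contains $I^+$. These terms contribute nothing to (12).

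For each remaining term, $q_i$ is constant on $J=I^+$. Hence $p_i$ and $h_i$ have the same oscillation (maximum minus minimum) on $J\cap G$. Denoting it by $o(J,i)$, we have

$$|v_{I,i}|\le o(J,i)\le\sqrt2\,\|h\|_G\le TZ . \tag{14}$$

Call such a pair $(J,i)$ *active* if $o(J,i)\ge Z/T^4$, and let $A$ be the number of active pairs.

There are at most $2T^2$ terms in total. By (13) and (14), those belonging to inactive pairs contribute at most $4T^{-3/2}Z^2\le Z^2/8$ to (12). The terms belonging to active pairs therefore contribute at least $Z^2/8$. In particular, $A\ge1$.

There are at most $PA$ such terms. By (5) and the Cauchy–Schwarz inequality, they satisfy

$$\sum|v_{I,i}|\sqrt{|I|}\le4Z\sqrt{PA/\mu}.$$

Consequently, one of them has

$$|\langle z,R(1_Ie_i)\rangle|\ge\frac{Z}{32}\sqrt{\frac{\mu|I|}{PA}} .$$

Adding any mark in $I^+\times\{i\}$ makes the direction $1_Ie_i$ available. By (13) and (P1), the next value $Z_{\rm new}$ satisfies

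$$Z_{\rm new}^2\le\Big(1-\frac{\mu}{4096\,PA}\Big)Z^2 . \tag{15}$$

*Counting iterations of the second kind:* For an integer $s$, let phase $s$ consist of the iterations with $2^s<Z\le2^{s+1}$. Let $A_s$ be the number of pairs $(J,i)$ for which two values of $p_i$ on $J$ differ by an amount in $[2^sT^{-4},2^{s+1}T]$. This number depends only on $p$ and $s$.

By (14), $A\le A_s$ throughout phase $s$. By (15), the phase contains at most $CPA_s/\mu$ iterations of the second kind. This remains true if $A_s=0$, since such an iteration requires $A\ge1$.

Suppose that $p_i$ changes $k_{J,i}$ times between consecutive instants of $J$. Sort its distinct values on $J$. There are at most $k_{J,i}$ gaps between consecutive values, and every nonzero difference of two values lies in $[g,Tg]$ for one of these gaps $g$. Thus $(J,i)$ is counted in $A_s$ for at most $C\lambda k_{J,i}$ values of $s$. Since $\sum_{J,i}k_{J,i}\le kd$, the number of iterations of the second kind is at most

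$$\frac{CP}{\mu}\sum_sA_s\le\frac{CPk\lambda^2}{\mu}\le k\Omega .$$

The last inequality uses $\Omega\ge2P/\rho$ and the smallness of $c_0$.

*Conclusion:* The two kinds together account for at most $9k\Omega$ iterations, so the algorithm stops within this number. At termination $|S|\le18k\Omega$, and (11) with $Z\le4\epsilon\sqrt T$ gives (10). By (P2), $|G^c|\le18k\Omega^2+k\Omega\le19k\Omega^2$. ■

*Remark 1:* For fixed $\mu$, (2) shows that a record of length $(n+k)^{1+o(1)}$ satisfies the hypotheses and makes $|G^c|/T$ tend to zero. The algorithm does not need to know $k$.

*Remark 2:* The usual analysis of forward selection [8] incurs a factor $\log(1/\epsilon)$. Counting active pairs removes it, which is why Theorem 1 covers $\epsilon=0$ and outliers of any size. Zhang [11] removed this factor for orthogonal matching pursuit under a restricted isometry hypothesis. That hypothesis fails here, since all trajectories supported on a single given instant produce collinear outputs.

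### D. Exact Identification of the Switches

With a dwell time and no noise, the exceptional set can be eliminated.

*Corollary 1:* Suppose that Assumption 1 holds with $\tilde r=0$, that $\eta=0$, and that $T\ge n/\rho$. Let $p$ be a fixed trajectory in which each switch changes at most $m\ge1$ coefficients. Suppose that each maximal interval of constancy has length at least $L=\lceil60m\Omega^2\rceil$. Then, with probability at least $1-T^{-2}$, the entire trajectory can be recovered by solving polynomially many least squares problems and linear programs.

*Proof:* Since $k\le mT/L$, Theorem 1 gives $q(t)=p(t)$ for at least two thirds of the instants.

Starting from such an instant, retain the current vector $p^-$ as long as it satisfies (1). Almost surely, the first violation occurs exactly at the next switch $\tau$, because $r(\tau)^{\mathsf T}(p(\tau)-p^-)$ is a nondegenerate Gaussian variable. Choose a dyadic $I\subset[\tau,\tau+L)$ with $|I|\ge L/4$ and solve

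$$\min_v\|v\|_1\quad\text{subject to}\quad y(t)=r(t)^{\mathsf T}(p^-+v),\quad t\in I .$$

We verify recovery of the jump by the argument of [12]. Put $m'=\lceil5m/\mu\rceil$, so that $m+m'\le\rho|I|$. By Lemma 1(a), every $w$ with at most $m+m'$ nonzero entries satisfies

$$(\mu/2)|I|\,\|w\|_2^2\le\|R(1_Iw)\|^2\le2|I|\,\|w\|_2^2 .$$

Let $K$ be the support of the jump, and let $w\neq0$ satisfy $R(1_Iw)=0$. Split $K^c$ into groups $K_1,K_2,\dots$ of size $m'$, in decreasing order of $|w_i|$. Then

$$\sqrt{\mu/2}\,\|w_{K\cup K_1}\|_2\le\sqrt2\sum_{j\ge2}\|w_{K_j}\|_2\le\sqrt{2/m'}\,\|w_{K^c}\|_1 .$$

Hence $\|w_K\|_1<\|w_{K^c}\|_1$, and the jump is the unique minimizer.

Continuing forward, and similarly backward, recovers $p$. Run this procedure from every instant, discarding runs that fail, and return the majority outcome. ■

## V. Limits of Sparsifying First Differences

We now compare Theorem 1 with the minimum switch criterion of [1] and with the relaxation

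$$\min_q\sum_{t=2}^T\nu\big(q(t)-q(t-1)\big)\quad\text{subject to}\quad Rq=y. \tag{16}$$

Here $\nu$ is any norm with $\|v\|_\infty\le\nu(v)\le\|v\|_1$. The choice $\ell_\infty$ gives the first iteration of the method of [1], and $\ell_2$ gives the constrained form of [2]. The choice $\ell_1$ is the natural relaxation of the number of coefficient changes. A square root barrier for total variation recovery is known in a different measurement model [13].

*Theorem 2:* Let $n\le T$ and $L$ be powers of two. Let $r(t)=[u(t-1),\dots,u(t-n)]^{\mathsf T}$, where $u$ is standard white Gaussian noise, and take $\mu=1$. Suppose that $\eta=0$ and that $p$ alternates between $0$ and $e_1$ every $L$ samples. With probability at least $1-1/T$, the inequality $\|q(t)-p(t)\|_2\ge1/4$ holds at $T/4$ or more instants for

1. every minimizer $q$ of (16), if $L\le\sqrt{\rho n}/50$;
2. every solution $q$ of $Rq=y$ with the fewest switches, if $L\le\rho n/8$.

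*Proof:* Let $M$ be the largest power of two not exceeding $\rho n$. Divide the record into blocks $Q$ of length $M$, and let $R_Q$ be the $M\times n$ matrix of regressors in a block.

The entries of $R_Q^{\mathsf T}\zeta$ are $n$ consecutive outputs of a filter driven by $u$, whose $M$ taps are the entries of $\zeta$. Lemma 1(a), applied to a time shift of $u$, gives $\|R_Q^{\mathsf T}\zeta\|_2^2\ge(n/2)\|\zeta\|_2^2$ for all $\zeta$. It also gives $\|y\|^2\le2T$. By a union bound, all these inequalities hold with probability at least $1-1/T$.

The minimum norm solution $v_Q$ of the equations in $Q$ then satisfies

$$\|v_Q\|_1\le\sqrt n\,\|v_Q\|_2\le\sqrt2\,\|y\|_Q .$$

The trajectory $\sum_Q1_Qv_Q$ fits the data and has fewer than $T/M$ switches. Its cost in (16) is at most $2\sum_Q\|v_Q\|_1\le4T/\sqrt M$. Thus the optimal cost is at most $T/(8L)$ in case 1, and the optimal number of switches is at most $T/(4L)$ in case 2.

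In either case, $q_1$ has oscillation at least $1/2$ on at most half of the $T/(2L)$ periods of $p$. On each remaining period, $|q_1-p_1|\ge1/4$ throughout one of the two half periods. This gives at least $T/4$ instants. ■

*Remark 3:* Take $T$ polynomial in $n$ with $T\ge n/\rho$, and take $L$ of order $n^\alpha$ for any fixed $0<\alpha<1/2$. For large $n$, both criteria fail on this system, whereas Corollary 1 recovers it exactly. Theorem 2 does not address the subsequent reweighting steps of [1].

## VI. Examples

In the following examples Assumption 1 holds with $\mu$ independent of the order.

*Example 1:* For an FIR system driven by standard white Gaussian noise, $\mu=1$ and $\tilde r=0$. There is no restriction on the noise level. The event in Theorem 1 depends only on the input, so the coefficient changes, noise and outliers may be chosen with full knowledge of that input. The same holds for independent zero mean Gaussian regressors whose covariance eigenvalues lie in $[\mu,1]$.

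*Example 2:* Consider

$$y(t)=\sum_{i=1}^{n-1}a_i(t)y(t-i)+c(t)u(t-1)+\eta(t),$$

started from rest $n$ steps before the record. Let $u$ be standard white Gaussian noise. Let the coefficients be fixed independently of $u$, with $\sum_i\sup_t|a_i(t)|\le1/2$ and $1/2\le|c(t)|\le1$.

The map from the delayed input to the noise-free output has singular values in $[1/3,2]$. Moreover, $u(t-1)$ is independent of the noise-free outputs in $r^\circ(t)$. After dividing the data by $\sqrt5$, the first two conditions hold with $\mu=1/45$. The noise changes each output by at most $2\sup_t|\eta(t)|$, so the third condition holds when $\sup_t|\eta(t)|\le1/(120\sqrt n)$.

More generally, the first condition holds after scaling for any ARX system with bounded $\ell_2$ gain, white Gaussian input, and coefficients fixed independently of that input.

*Example 3:* Consider a network $\xi(t+1)=A(t)\xi(t)+u(t)+\eta(t)$ with $\xi(0)=0$ and measured state. Suppose that $u$ is a known standard white Gaussian input and that $A(t)$ is a fixed sequence with spectral norm at most $1/2$. Each row is an instance of (1), and each change in a link weight is one coefficient change. After dividing the data by $2$, Assumption 1 holds with $\mu=1/4$ whenever $\sup_t\|\eta(t)\|_2\le1/40$.

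## VII. Conclusions and Future Work

Under Gaussian excitation of a fixed level, a switched linear model can be identified on all but a vanishing fraction of the record, in polynomial time, from a number of samples almost linear in its degrees of freedom. The cost of a switch is governed by the number of coefficients it changes. Neither minimizing the number of switches nor minimizing an unweighted sum of $\ell_p$ norms of first differences achieves this rate.

Three questions remain open. The first is whether the factor $T^{o(1)}$ can be made logarithmic. The second is whether the result extends to binary inputs. The third concerns autoregressive systems with state-dependent switching, whose regressors are no longer Gaussian.

## Appendix: Proof of Lemma 1

The proof follows the entropy method of Rudelson and Vershynin [14] and the decoupling approach to random convolutions of Krahmer, Mendelson and Rauhut [15]. The additional feature is that the filters vary with time on two different scales. After decoupling, we treat the output of the faster filter as a sparse combination of spectrally flat signals. We use Dudley's entropy bound and Gaussian concentration in their standard forms [16].

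For a random variable $Y$, write $\|Y\|_{L^\lambda}=(\mathbb E|Y|^\lambda)^{1/\lambda}$. Taking the maximum of at most $T^3$ variables multiplies a common bound on this norm by at most $e^3$. Also, $|Y|\le e^3\|Y\|_{L^\lambda}$ with probability at least $1-T^{-3}$.

*Step 1: A bilinear estimate.* For $v\in\mathbb R^n$ and $\zeta\in\mathbb R^T$, define $v\star\zeta$ by

$$\sum_t\zeta(t)\,r^\circ(t)^{\mathsf T}v=\langle x,v\star\zeta\rangle .$$

With $\mathrm j=\sqrt{-1}$, introduce the norms

$$\|\zeta\|_*=\sup_\omega\Big|\sum_t\zeta(t)e^{\mathrm j\omega t}\Big|,\qquad \|v\|_*^2=\sup_\omega\sum_\kappa\Big|\sum_{i:\kappa_i=\kappa}v_ie^{-\mathrm j\omega\ell_i}\Big|^2 .$$

By Parseval's identity,

$$\|v\star\zeta\|_2\le\min\big(\|v\|_*\|\zeta\|_2,\ \|v\|_2\|\zeta\|_*\big). \tag{17}$$

Let $\mathcal A$ be a set of at most $2T^2$ sequences with $\|a\|_*\le1$. Let $v$ range over the set $\|v\|_1\le V_1$, $\|v\|_2\le V_2$. Let $\zeta$ range over $W_1$ times the absolutely convex hull of $\mathcal A$, subject to $\|\zeta\|_2\le W_2$. We claim that

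$$\Big\|\sup_{v,\zeta}|\langle x,v\star\zeta\rangle|\Big\|_{L^\lambda}\le C\lambda^2B,\qquad B=V_1W_2+V_2W_1 . \tag{18}$$

By Bernstein's inequality, each supremum over $\omega$ is determined within a constant factor by $CT$ equally spaced frequencies. Hence, for $M$ vectors $a_l$ of either type with $\|a_l\|_*\le1$ and independent random signs, the bounded differences inequality and a union bound give

$$\mathbb E\Big\|\sum_l\pm a_l\Big\|_*\le C\sqrt{M\lambda}.$$

Sampling from a convex combination and symmetrizing (Maurey's argument) now shows that every point of the absolutely convex hull of $\mathcal A$ is within $C\sqrt{\lambda/M}$ of an average of $M$ elements of $\pm\mathcal A\cup\{0\}$. The logarithm of its covering number in $\|\cdot\|_*$ at radius $\delta\le2$ is therefore at most $C\lambda^2/\delta^2$. The same holds for the unit $\ell_1$ ball, since $\|e_i\|_*=1$.

By (17), the set of vectors $v\star\zeta$ has Euclidean radius at most $B$. Its logarithmic covering number at radius $\delta B$ is at most $C\lambda^2/\delta^2$. Dudley's bound, truncated at $\delta=1/T$, bounds the expected supremum by

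$$CB\int_{1/T}^2\frac{\lambda}{\delta}\,d\delta+\frac{CB}{T}\,\mathbb E\|x\|_2\le C\lambda^2B .$$

Here we used that $x$ has at most $T^2$ entries. Gaussian concentration adds at most $C\sqrt\lambda B$ to the $L^\lambda$ norm. This proves (18).

*Step 2: Part (b).* Normalize $\|1_Iv\|=1$, so that we may take $V_2=|I|^{-1/2}$ and $V_1=\sqrt\rho$. Test $R^\circ(1_Iv)$ against unit vectors $\zeta$ supported on at most $2\rho|I|$ instants of $I$. Take $\mathcal A$ to be the unit impulses, with $W_2=1$ and $W_1=\sqrt{2\rho|I|}$.

By (18), the supremum of $\|R^\circ(1_Iv)\|_F$ over $I$, $v$ and $F$ is at most $C\lambda^2\sqrt\rho$ with probability at least $1-T^{-3}$. This is at most $\gamma/\sqrt{6\lambda}$ when $c_0$ is small.

*Step 3: Part (a).* Let $D$ be the supremum of

$$\big|\langle R^\circ(1_Iv),R^\circ g\rangle-\mathbb E\langle R^\circ(1_Iv),R^\circ g\rangle\big| .$$

Here $I$ and $v$ are as in Step 2, and $g$ is a layer of unit norm supported in $I$, whose intervals are no longer than $I$. Taking $g=1_Iv$ and summing over intervals shows that every layer satisfies

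$$\|R^\circ g\|\le\sqrt{1+D}\,\|g\| . \tag{19}$$

Let $H$ be the maximum of $\|1_Qr_i^\circ\|_*/\sqrt{|Q|}$ over all dyadic $Q$ and all $i$. Up to a constant, it is bounded by the maximum modulus of $CT^3$ Gaussian variables of variance at most one. Hence $\|H\|_{L^\lambda}\le C\sqrt\lambda$.

Let $x'$ be an independent copy of $x$. The vectors $x^\pm=(x\pm x')/\sqrt2$ are again independent copies of $x$, and every bilinear form $\beta$ satisfies

$$\beta(x,x)-\beta(x',x')=\beta(x^+,x^-)+\beta(x^-,x^+).$$

By Jensen's inequality,

$$\|D\|_{L^\lambda}\le2\,\Big\|\sup_{I,v,g}|\langle x,v\star R'g\rangle|\Big\|_{L^\lambda},$$

where $R'$, $D'$ and $H'$ denote the versions of $R^\circ$, $D$ and $H$ built from $x'$.

Condition on $x'$ and put $\zeta=R'g$. By (19), $\|\zeta\|_2\le\sqrt{1+D'}$. Moreover, $\zeta$ is a combination of at most $\rho|I|$ of the sequences $1_Qr_i'/\sqrt{|Q|}$, with a coefficient vector of unit Euclidean norm. We may therefore apply (18) with

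$$W_2=\sqrt{1+D'},\qquad W_1=H'\sqrt{\rho|I|}.$$

Taking the maximum over $I$ and integrating over $x'$ gives

$$\|D\|_{L^\lambda}\le C\lambda^2\sqrt\rho\,\big(\sqrt\lambda+\|D\|_{L^\lambda}\big).$$

The norm is finite, so for small $c_0$ its occurrence on the right can be absorbed. With probability at least $1-T^{-3}$, we obtain

$$D\le C\lambda^{5/2}\sqrt\rho\le\frac{\gamma^2}{6\lambda}.$$

For two arbitrary layers, sum over the intervals of the coarser one and apply the Cauchy–Schwarz inequality. This proves (a). The total failure probability is at most $2T^{-3}\le T^{-2}$. ■
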